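# The Markov link method with many small experiments: finite-sample intervals and limits on their length

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper is about linking two destructive measurements when each experiment is small. Picture a screen that tags thousands of clones with barcodes. Each clone supplies a few cells. Some are sequenced, giving a type $X$, and others are imaged, giving a type $Y$. What can we learn about the link $g(y|x)$, assumed common to all clones? The coverage theorem of Loper et al. needs growing samples in every experiment, linearly independent experiments, a positive link and a slightly enlarged interval. For finitely many types, we construct intervals whose coverage needs none of these. Two $X$-cells and one $Y$-cell per experiment are enough, as are Poisson cell counts with arbitrarily small known means. An explicit information function bounds the length of the intervals.

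For experiments of equal size we prove a matching lower bound at every link, identified or not. It assumes that each $X$-type has pooled frequency at least $p>0$ and that the $L$ experiments yield at least $\sqrt L$ $X$-cells on average. It is a worst case over designs with the same mean and proportional covariance. The two bounds agree up to a factor in the number of experiments that depends only on $p$, the number of $Y$-types and the confidence level.

## Significance Statement

Pooled screens offer many subpopulations but few cells from each, so no single subpopulation can be characterized well. We show how to obtain valid error bars for the relationship between two measurements in this situation, provided the relationship is shared by all subpopulations. We also quantify the limits on how narrow such error bars can be.

## Introduction

When a measurement destroys its specimen, we cannot observe two measurements of the same cell. Loper et al. [1] showed how to proceed by gathering cells with several selection procedures $\ell$. Suppose that the conditional law $g(y|x)$ of the second measurement given the first does not depend on $\ell$. Then the observable distributions $f(x|\ell)$ and $h(y|\ell)$ satisfy

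$$h(y|\ell)=\sum_x f(x|\ell)\,g(y|x).$$

Their Markov link method (MLM) converts these equations into credible intervals. Their main theorem says that any $\epsilon$-enlargement of such an interval covers $g(y|x)$ with probability tending to one, as every experiment grows. It assumes that $g$ is strictly positive and that the vectors $f(\cdot|\ell)$ are linearly independent. In particular, there can be no more selection procedures than $X$-types. The theorem gives no bound on length.

Barcoded screens turn this regime around. Selection procedures are plentiful and cells are scarce, so neither $f$ nor $h$ can be estimated consistently. Regressing one table of frequencies on the other is then biased, however many experiments we add [2].

We develop one interval for both regimes. It replaces the posterior calculation of [1] with a split-sample test. The next section describes it. We then summarize its guarantees and the lower bounds, and compare them with earlier work. The appendices contain the formal statements and proofs.

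## 1 The split-sample link interval

There are $L$ selection procedures, $K\ge2$ types for $X$ and $J\ge2$ types for $Y$. We collect the distributions into matrices whose rows sum to one:

- the *design* $F$, with $F_{\ell x}=f(x|\ell)$;
- the *link* $G$, with $G_{xy}=g(y|x)$;
- their product $H=FG$.

Both $F$ and $G$ are fixed, unknown and arbitrary. Experiment $\ell$ draws $X$-cells from the row $F_\ell$ and $Y$-cells from the row $H_\ell$. All draws are independent. We allow two sampling schemes.

1. **Fixed counts.** Each experiment has $n\ge2$ $X$-cells and $m\ge1$ $Y$-cells. Unequal counts can be reduced to this case by discarding the surplus.
2. **Poisson counts.** The numbers of cells are independent Poisson variables with known means $n,m>0$. These may be far below one.

Let $\hat F,\hat H$ be tables of observed frequencies. At the true link, each row of $\hat H-\hat FG$ has mean zero. The rows are very noisy, so we want to test a few weighted sums of them. The columns of $F$ would be natural weights, but we do not know them.

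We therefore set aside about half the cells of each experiment as a *pilot* and use the pilot frequencies as weights. A pilot may contain just one cell. However poor the weights are, they are independent of the remaining cells, and the weighted sums still have mean zero. The interval $C_{xy}$ is the range of $G'_{xy}$ over the candidate links $G'$ for which these sums are small. Appendix A gives the algorithm.

## 2 Mathematical results

Fix $\alpha\in(0,1/3)$. We ask three things of an interval:

**Honesty:** it contains $G_{xy}$ with probability at least $1-\alpha$, for every $F$ and $G$.

**Concentration:** it excludes values that the data can distinguish from the truth.

**Optimality:** no other honest interval is much shorter.

### 2.1 Coverage and concentration

The design enters our bounds through its mean and covariance across experiments,

$$\mu=\frac1L\sum_\ell F_\ell,\qquad \Sigma=\frac1L\sum_\ell(F_\ell-\mu)^\top(F_\ell-\mu).$$

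Let $s_y=\sum_xG_{xy}$ and $S=\operatorname{diag}(s)$. Define $s'$ and $S'$ likewise for a candidate link $G'$, and put $D=G'-G$. Write $\Pi=I-\mathbf 1\mathbf 1^\top/K$, and let a superscript $+$ denote the pseudoinverse. Define

$$\Omega=nI+m\,GS^+G^\top,\qquad \Gamma=\mu^\top\mu+\Sigma(\Sigma+\Omega^{-1})^{-1}\Sigma,\qquad V=\frac{G'^\top\Pi G'}{n}+\frac{S+S'}{m}.$$

Here $\Omega$ measures how precisely an experiment's own cells reveal $F_\ell$. The matrix $\Gamma$ is the second moment of the design, discounted for what those cells fail to reveal. The matrix $V$ measures the noise in a residual. The *information against* $G'$ is

$$\mathcal I(G')=L\operatorname{tr}\big(V^+D^\top\Gamma D\big).\tag{1}$$

Let $\mathcal B(r)$ be the set of links with $\mathcal I(G')\le r^2$. Let $I_{xy}(r)$ be the smallest interval containing their $(x,y)$ entries. The set $\mathcal B(0)=\{G':FG'=H\}$ is the identified set of [1]. Thus $I_{xy}(0)$ is what we would report if $F$ and $H$ were known.

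**Theorem 1** (Appendix B) says that $C_{xy}$ is honest, and that with probability at least $1-\alpha$,

$$C_{xy}\subseteq I_{xy}(R),\qquad R=100(K+J+1)^2/\alpha.$$

This holds under both sampling schemes, for every $L$, $F$ and $G$.

### 2.2 Limits on every honest interval

Let $p=\min_x\mu_x$, and suppose that $p>0$ and $n^2L\ge1$. The second condition is automatic with fixed counts. Let $\mathcal N(F)$ be the class of designs with $L$ rows, mean $\mu$ and covariance $\kappa\Sigma$ for some $\kappa\in[p^3/8,1]$.

**Theorem 2** (Appendix C) says that for every link $G$ and every honest interval $\tilde C$, there is a design in $\mathcal N(F)$ at which, with probability at least $1-3\alpha$,

$$\tilde C\supseteq I_{xy}(c),\qquad c=\alpha p^4/30.$$

Since $\mathcal I$ is proportional to $L$, the gap between the two theorems amounts to a constant factor in the number of experiments. That factor does not depend on $L,n,m,\Sigma$ or $G$. Zeros in $G$, singular $\Sigma$ and arbitrarily weak differences between experiments are all allowed.

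When $m\le n$, the length of $C_{xy}$ in excess of the identified interval is itself optimal up to a constant factor, in the same worst-case sense (Corollary 1).

### 2.3 How many cells are needed?

**Three per experiment.** With fixed counts and fixed $(\mu,\Sigma)$, the interval extends beyond the identified one by $O_P\big((L\min(n,m))^{-1/2}\big)$ (Corollary 2). Many experiments with $n=2$ and $m=1$ therefore reveal as much, in the limit, as perfect knowledge of $F$ and $H$. One $X$-cell per experiment is not enough in general, whatever $m$ is. It fails for every positive link when $K>J$ (Proposition 1).

**Weak variation.** Suppose $m\le n$, and let $\lambda>0$ be the smallest eigenvalue of $\Sigma$ on $\mathbf 1^\perp$. Then the lengths are at most of order

$$\rho=\frac1{\sqrt{Lm\lambda}}+\frac1{\lambda\sqrt{Lmn}}.\tag{2}$$

Under the conditions of Theorem 2, the order $\min(1,\rho)$ cannot be improved for links bounded away from zero (Corollary 3).

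**Fewer cells than experiments.** Take Poisson counts with $n=m=N/L$, and keep $\lambda$, $p$ and the entries of $G$ bounded away from zero. Then honest intervals for all entries can shrink to points, uniformly over such designs, if and only if $N/\sqrt L\to\infty$. Almost all experiments may be empty.

## 3 Relation to prior work

A selection procedure is an instrumental variable, and our test belongs to that literature. It is an Anderson–Rubin test [3] whose instruments are estimated from a separate sample, as in Angrist and Krueger [4] and Dufour and Jasiak [5]. We do not claim this construction as new.

The closest work on small experiments is by Schur et al. [2]. They study linear models with unpaired data and use sample splitting to obtain consistent, asymptotically normal estimators. They assume a rank or sparsity condition, and a number of samples per environment that tends to a positive constant. Their model allows continuous variables and confounding, which ours does not. In the link model, our results add finite-sample coverage, partial identification, vanishing numbers of cells per experiment and lower bounds.

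For one regressor, the analogue of (2) is the known asymptotic standard deviation of debiased estimators in Mendelian randomization [6, 7]; see [8] for a recent comparison. Mikusheva and Sun [9] showed that instrument strength must outgrow the square root of the number of instruments for consistent testing to be possible. Our $\sqrt L$ threshold is the counterpart for counts. Asymptotic methods for several weakly instrumented regressors appear in [10, 11].

The endpoints of $I_{xy}(0)$ are values of linear programs with estimated coefficients. Budanova and Mbakop [12] give asymptotically valid intervals at the root-$N$ rate for such values, without constraint qualifications. Their programs have fixed size and consistently estimated coefficients. Here the number of constraints can grow without any one of them being estimated consistently.

Measuring length by a modulus follows Donoho and Liu [13] and Cai and Low [14]. Hiding a signal with random signs is a standard device in minimax testing [15]. Our contribution is the information function (1), together with the proof that it bounds confidence sets from both sides in finite samples, including on the boundary of the parameter space and at any ratio $m/n$.

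## 4 Conclusion and future work

Valid inference about a measurement link does not require any subpopulation to be well characterized. Under the conditions of Theorem 2, two moments of the design determine the attainable worst-case precision, up to constants.

Several questions remain. Our constants are conservative, we do not claim that their dependence on $K$, $J$, $p$ or $\alpha$ is sharp, and we have not run simulations. The lower bound treats experiments of equal size. When $m>n$, we prove optimality in the number of experiments, but we give neither a constant-factor comparison of lengths nor an efficient algorithm for the optimal interval.

## A Exact details of the method

Distributions are row vectors, and $\mathbf 1$ is a column of ones. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For a positive semidefinite matrix $U$, let $U^{+/2}=(U^+)^{1/2}$ and

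$$|X|_U^2=\sup_W\{2\operatorname{tr}(XW)-\operatorname{tr}(W^\top UW)\}.$$

This equals $\operatorname{tr}(XU^+X^\top)$ if the rows of $X$ lie in the range of $U$, and is infinite otherwise. It is decreasing in $U$ and jointly lower semicontinuous.

The range of $V$ is spanned by the coordinates with $s_y+s'_y>0$, and the other columns of $D$ vanish. Hence $\mathcal I(G')=L|\Gamma^{1/2}D|_V^2$, and each $\mathcal B(r)$ is compact.

For any link, Jensen's inequality gives $\sum_x(\sum_yG_{xy}w_y)^2\le\sum_ys_yw_y^2$. Therefore

$$G^\top\Pi G\preceq G^\top G\preceq S,\qquad GS^+G^\top\preceq I.\tag{3}$$

Put $q=K+J+1$.

**Algorithm 1: The split-sample link interval**

1. Split each experiment into a pilot and a main part.
   - With fixed counts, the pilot takes $\lfloor n/2\rfloor$ $X$-cells and $\lfloor m/2\rfloor$ $Y$-cells. Form frequencies in each part.
   - With Poisson counts, assign each cell by a fair coin. Divide the counts by $n/2$ and $m/2$.
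2. Call the pilot tables $F^\circ,H^\circ$ and the main tables $\hat F,\hat H$. With fixed counts and $m=1$, omit $H^\circ$. Replace $\hat F$ by $\hat F\Pi+\mathbf 1\mathbf 1^\top/K$, so that its rows sum to one.
3. Let $P$ be the orthogonal projection of $\mathbb R^L$ onto the span of $\mathbf 1$ and the columns of the pilot tables. Its rank is at most $q$.
4. For each link $G'$, set
$$U(G')=\begin{cases}2S'/m,&m\le n,\\ G'^\top\Pi G'/n+S'/m,&m>n.\end{cases}$$
5. Return
$$\hat{\mathcal C}=\big\{G':\ |P(\hat H-\hat FG')|^2_{U(G')}\le 2Jq/\alpha\big\},$$
and let $C_{xy}$ be the smallest interval containing the $(x,y)$ entries of its members.

By (3), in both cases of step 4,

$$G'^\top\Pi G'/n+S'/m\ \preceq\ U(G')\ \preceq\ 2V.\tag{4}$$

The four tables are independent and have independent rows. The tables $F^\circ,\hat F$ have mean $F$, and $H^\circ,\hat H$ have mean $H$. Since $H_{\ell y}\le s_y$, the multinomial and Poisson covariance formulas give

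$$\operatorname{Cov}F_\ell^\circ\preceq\frac{3I}n,\quad \operatorname{Cov}H_\ell^\circ\preceq\frac{3S}m,\quad \operatorname{Cov}\hat F_\ell\preceq\frac{2\Pi}n,\quad \operatorname{Cov}\hat H_\ell\preceq\frac{2S}m.\tag{5}$$

## B Coverage and concentration results

**Theorem 1.** *Under either sampling scheme, the following hold for every $L$, every design $F$ and every link $G$.*

*(a) $\mathbb P(G\in\hat{\mathcal C})\ge1-\alpha$. In particular, the intervals $C_{xy}$ cover all entries simultaneously with at least this probability.*

*(b) For every $\delta\in(0,\alpha]$, $\ \mathbb P\big(\hat{\mathcal C}\subseteq\mathcal B(100q^2/\delta)\big)\ge1-\delta$.*

*Proof.* We use one identity repeatedly. If $E$ has independent centered rows and is independent of an orthogonal projection $P'$, then

$$\mathbb E\big[\|P'E\|^2\mid P'\big]=\sum_\ell P'_{\ell\ell}\operatorname{tr}\operatorname{Cov}E_\ell.\tag{6}$$

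(a) The rows of $\hat H-\hat FG$ are centered, independent of one another and independent of $P$. They vanish in the columns with $s_y=0$. By (4) and (5), their covariances are at most $2U(G)$. So (6) bounds the expected value of the statistic at $G$ by $2Jq$. Markov's inequality proves (a).

(b) We bound $\mathcal I(G')$ for all $G'\in\hat{\mathcal C}$ at once, using four random variables that do not depend on $G'$.

*Step 1: the noise variables.* Let

$$A=\big(\sqrt n\,I,\ \sqrt m\,GS^{+/2}\big),\qquad\text{so that}\quad AA^\top=\Omega.$$

If $H^\circ$ is present, define

$$Z=\big(\sqrt n\,F^\circ,\ \sqrt m\,H^\circ S^{+/2}\big)A^\top\Omega^{-1/2}.$$

Otherwise define $Z=F^\circ\Omega^{1/2}$. In both cases the columns of $Z$ lie in the range of $P$, and $Z=F\Omega^{1/2}+E$, where $E$ has independent centered rows.

These rows have covariance at most $5I$. In the first case this follows from (5), because $A^\top\Omega^{-1/2}$ has orthonormal columns. In the second case $m=1$ and $n\ge2$, so (3) gives $\Omega\preceq\frac32nI$, and (5) applies again.

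Let $Q=I-\mathbf 1\mathbf 1^\top/L$ and $\Phi=QF\Omega^{1/2}$. Let $P_\Phi$ be the projection onto the column space of $\Phi$. Put $E_X=\hat F-F$ and $E_Y=\hat H-H$, and define

$$N_1=\sqrt m\,\|PE_YS^{+/2}\|,\quad N_2=\sqrt n\,\|PE_X\|,\quad N_3=\|E\|/\sqrt L,\quad N_4=\|P_\Phi E\|.$$

By (6), their second moments are at most $2Jq$, $2Kq$, $5K$ and $5K^2$. Let $u=q/\sqrt\delta$. Markov's inequality shows that, with probability at least $1-\delta$,

$$N_1,N_2\le\sqrt8\,u,\qquad N_3,N_4\le\sqrt{20}\,u.\tag{7}$$

*Step 2: the projected signal is small.* Take $G'\in\hat{\mathcal C}$ and let $W=V^{+/2}$. Since $W^\top VW\preceq I$,

$$W^\top\big(G'^\top\Pi G'/n+S/m\big)W\preceq I.\tag{8}$$

By (4), $\|P(\hat H-\hat FG')W\|^2\le4Jq/\alpha\le4u^2$. The rows of $E_X$ sum to zero, so

$$\hat H-\hat FG'=-FD+E_Y-E_X\Pi G'.$$

Also $E_Y=E_YS^{+/2}S^{1/2}$. Thus (8) gives

$$\|PFDW\|\le2u+N_1+N_2.\tag{9}$$

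Let $P_0=P-\mathbf 1\mathbf 1^\top/L$ and $M=QFDW$. Then

$$\|PFDW\|^2=L\|\mu DW\|^2+\|P_0M\|^2.\tag{10}$$

*Step 3: the pilot captures enough of the signal.* Let $\Psi=\Phi^\top\Phi+LI$. We have

$$\Psi=L\,\Omega^{1/2}(\Sigma+\Omega^{-1})\Omega^{1/2},\qquad \Phi^\top M=L\,\Omega^{1/2}\Sigma DW.$$

Consequently

$$\mathcal I(G')=L\|\mu DW\|^2+\|\Psi^{-1/2}\Phi^\top M\|^2.\tag{11}$$

Since $QF\Pi=QF$, we can write $M=\Phi B$, where

$$B=\Omega^{-1/2}(\Pi G'-G)W=\Omega^{-1/2}A\begin{pmatrix}\Pi G'W/\sqrt n\\-S^{1/2}W/\sqrt m\end{pmatrix}.$$

By (8), $\|B\|_{\rm op}\le1$.

The columns of $QZ=\Phi+QE$ lie in the range of $P_0$. Therefore $(I-P_0)M=-(I-P_0)QEB$, which gives

$$\|M\|\le\|P_0M\|+\sqrt L\,N_3.$$

For the same reason, and because $QM=P_\Phi M=M$,

$$\Phi^\top M=(QZ)^\top P_0M-(P_\Phi E)^\top M.$$

Now $\Psi\succeq\Phi^\top\Phi$ and $\Psi\succeq LI$, so $\|QZ\Psi^{-1/2}\|_{\rm op}\le1+N_3$. It follows that

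$$\|\Psi^{-1/2}\Phi^\top M\|\le(1+N_3)\|P_0M\|+\frac{N_4}{\sqrt L}\|M\|\le(1+N_3+N_4)\|P_0M\|+N_3N_4.$$

Combining this with (9), (10) and (11), we obtain

$$\sqrt{\mathcal I(G')}\le(1+N_3+N_4)(2u+N_1+N_2)+N_3N_4.$$

Since $u\ge1$, on the event (7) the right side is at most

$$\big[(1+2\sqrt{20})(2+2\sqrt8)+20\big]u^2<100u^2.\qquad\square$$

## C Lower bounds

We will hide the differences between experiments behind random signs. The following lemma quantifies how much information an unobserved sign removes.

**Lemma 1.** *Let $P_\pm=\bigotimes_j\theta_j^\pm$ be products of strictly positive distributions on finite sets. Let each $z_j$ be a function on the $j$th set that sums to zero, and put*

$$\dot P_\pm=\sum_jz_j\otimes\bigotimes_{i\ne j}\theta_i^\pm.$$

*Suppose that, for both signs,*

$$\sum_j\sum\frac{(\theta_j^--\theta_j^+)^2}{\theta_j^+}\le A,\qquad\sum_j\sum\frac{z_j^2}{\theta_j^\pm}\le B,$$

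*where unlabelled sums run over outcomes. Then*

$$\sum\frac{\big(\frac12(\dot P_+-\dot P_-)\big)^2}{\frac12(P_++P_-)}\le3B\min(1,A).$$

*Proof.* Independence gives $\sum\dot P_\pm^2/P_\pm\le B$. Joint convexity of $(a,b)\mapsto a^2/b$ then bounds the left side by $B$. It remains to treat $A\le1$.

Under $P_+$, the variables $a_j=\theta_j^-/\theta_j^+-1$ and $b_j=z_j/\theta_j^+$ are centered and depend only on coordinate $j$. We have

$$\frac{\dot P_--\dot P_+}{P_+}=\sum_jb_j\Big(\prod_{i\ne j}(1+a_i)-1\Big)=\sum_{|T|\ge2}\ \sum_{j\in T}b_j\prod_{i\in T\setminus\{j\}}a_i.$$

Terms belonging to different index sets $T$ are orthogonal in $L^2(P_+)$. Applying Cauchy–Schwarz within each set bounds the squared norm by

$$\sum_{k\ge1}(k+1)B\,\frac{A^k}{k!}\le(2e-1)AB<6AB.$$

Since $P_++P_-\ge P_+$, the left side of the lemma is at most half of this. $\square$

**Theorem 2.** *Under either sampling scheme, suppose that $p=\min_x\mu_x>0$ and $n^2L\ge1$. Put $c=\alpha p^4/30$. Let $G$ be any link, and let $\tilde C$ be any honest, possibly randomized, interval for the entry $(x,y)$. Then there is a design $F'\in\mathcal N(F)$ such that*

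$$\mathbb P_{F',G}\big(\tilde C\supseteq I_{xy}(c)\big)\ge1-3\alpha.$$

*Here $I_{xy}(c)$ is computed from $F$ and $G$.*

*Proof.* Note that $K\le1/p$. We treat fixed counts first.

*Step 1: coordinates.* Write $\Omega^{1/2}\Sigma\Omega^{1/2}=\sum_{k=1}^{k_0}\lambda_ku_ku_k^\top$, with orthonormal columns $u_k$ and $\lambda_k>0$. Put $v_k=\sqrt{\lambda_k}\,u_k^\top\Omega^{-1/2}$ and $v_0=\mu$. Then

$$\Sigma=\sum_{k\ge1}v_k^\top v_k,\qquad\Gamma=\mu^\top\mu+\sum_{k\ge1}\frac{\lambda_k}{1+\lambda_k}v_k^\top v_k.\tag{12}$$

For $k\ge1$ we have $v_k\Omega v_k^\top=\lambda_k$ and $v_k\mathbf 1=0$. We also have $\sum_{k\ge1}v_{kx}^2=\Sigma_{xx}\le1/4$ for every $x$.

Fix $G'\in\mathcal B(c)$. Discard the $Y$-types with $s_y+s'_y=0$, which occur under neither link. With $d_k=|v_kD|_V$,

$$\mathcal I(G')=L\Big[d_0^2+\sum_{k\ge1}\frac{\lambda_k}{1+\lambda_k}d_k^2\Big]\le c^2.\tag{13}$$

The matrix $V$ is the Gram matrix of $-\Pi G'/\sqrt n$ stacked on $(S+S')^{1/2}/\sqrt m$. The formula for a least-norm solution therefore gives

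$$d_k^2=\min\Big\{n\|\eta\|^2+m\sum_y\frac{\xi_y^2}{s_y+s'_y}\ :\ \eta\mathbf 1=0,\ \ \xi=v_kD+\eta G'\Big\}.$$

Let $(\eta_k,\xi_k)$ attain this minimum. Then $\xi_k\mathbf 1=0$ and

$$(v_k+\eta_k)G'=v_kG+\xi_k.\tag{14}$$

For $k\ge1$, the feasible choice $\eta=-v_k$ shows that $d_k^2\le\lambda_k$. By (13), $d_k^4/(1+d_k^2)\le c^2/L\le1/2$. Hence $d_k\le1$ and $d_k^2\le\sqrt2\,c/\sqrt L$. These last two bounds also hold for $k=0$, directly from (13). Since $n\sqrt L\ge1$, we get $\|\eta_k\|^2\le\sqrt2\,c\le p^4/16$. Thus

$$\|\eta_k\|\le\frac p{4K}\qquad\text{for all }k\ge0.\tag{15}$$

*Step 2: a path between two random designs.* Let $b=\min(L,K)$ and $\tau=p/2$. The rank $k_0$ of $\Sigma$ is at most $b-1$. We can therefore choose a $b\times k_0$ matrix $(o_{ik})$ whose columns are orthonormal and orthogonal to $\mathbf 1$. Its rows have norm at most one.

Form $\lfloor L/b\rfloor$ blocks of $b$ experiments. Give each block its own independent uniform signs $\varepsilon_1,\dots,\varepsilon_{k_0}$. For $t\in[0,1]$, the $i$th experiment of a block draws its $X$-cells and $Y$-cells from

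$$f_i(t)=\mu+t\eta_0+\tau\sum_{k\ge1}\varepsilon_ko_{ik}(v_k+t\eta_k),$$

$$h_i(t)=\mu G+t\xi_0+\tau\sum_{k\ge1}\varepsilon_ko_{ik}(v_kG+t\xi_k).$$

Leftover experiments use the same formulas without the sums.

By (14), $h_i(0)=f_i(0)G$ and $h_i(1)=f_i(1)G'$. In each entry of $f_i(t)$, the terms involving $v_k$ with $k\ge1$ total at most $\tau/2=p/4$ in absolute value. By (15), so do the terms involving the $\eta_k$. Hence these are probability vectors, and

$$f_{ix}(t)\ge\frac p2,\qquad h_{iy}(t)\ge\frac p2\sigma_y,\qquad\sigma_y:=(1-t)s_y+ts'_y\ge t(1-t)(s_y+s'_y).\tag{16}$$

For every choice of signs, the design at $t=0$ has mean $\mu$ and covariance $\kappa\Sigma$, where

$$\kappa=\tau^2\lfloor L/b\rfloor/L\in[p^3/8,1].$$

So it belongs to $\mathcal N(F)$. It does not depend on $G'$.

Let $\bar P_t$ be the law of all the data, averaged over the signs. Then $\bar P_0$ is a mixture of models with link $G$, and $\bar P_1$ is a mixture of models with link $G'$.

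*Step 3: the Fisher information along the path.* Fix $t\in(0,1)$ and one block. Given the signs, its cells are independent. The $t$-derivative of the law of cell $j$ is $z_j^{(0)}+\sum_{k\ge1}\varepsilon_kz_j^{(k)}$, where

- for an $X$-cell of experiment $i$, $z_j^{(0)}=\eta_0$ and $z_j^{(k)}=\tau o_{ik}\eta_k$;
- for a $Y$-cell of experiment $i$, $z_j^{(0)}=\xi_0$ and $z_j^{(k)}=\tau o_{ik}\xi_k$.

The derivative of the block's mixture law $\bar p$ splits accordingly as $\sum_{k\ge0}M_k$. By Cauchy–Schwarz, the block's Fisher information is at most $K\sum_{k\ge0}\sum M_k^2/\bar p$.

For $k=0$, joint convexity and (16) give

$$\sum\frac{M_0^2}{\bar p}\le\frac{2b\,d_0^2}{p\,t(1-t)}.\tag{17}$$

For $k\ge1$, fix the other signs and apply Lemma 1 to the two values of $\varepsilon_k$. By (16) and $\sum_io_{ik}^2=1$, its hypotheses hold with

$$B=\frac{p\,d_k^2}{2t(1-t)},\qquad A=2p\Big[n\|v_k+t\eta_k\|^2+m\sum_y\frac{w_y^2}{\sigma_y}\Big],\qquad w=v_kG+t\xi_k.$$

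The first term in the brackets is at most $2\lambda_k+2d_k^2\le4\lambda_k$. For the second, we divide the $Y$-types into two groups.

*Types with $s'_y\ge ps_y/2$.* Here $\sigma_y\ge ps_y/2$ and $\sigma_y\ge ts'_y\ge tp(s_y+s'_y)/3$. Since $w_y^2\le2(v_kG)_y^2+2t^2\xi_{ky}^2$, these types contribute at most

$$\frac4p\,m\,v_kGS^+G^\top v_k^\top+\frac6p\,d_k^2\le\frac{10\lambda_k}p.$$

*Types with $s'_y<ps_y/2$.* By (14), $w=(1-t)v_kG+t(v_k+\eta_k)G'$. The entries of $v_k$ and of $v_k+\eta_k$ are at most one in absolute value. So $|w_y|\le\sigma_y\le s_y$, and $mw_y^2/\sigma_y\le ms_y$. On the other hand, $\mu+\eta_0$ is a probability vector, so

$$\xi_{0y}=\big((\mu+\eta_0)G'\big)_y-(\mu G)_y\le s'_y-ps_y<-ps_y/2.$$

Thus $m\xi_{0y}^2/(s_y+s'_y)\ge p^2ms_y/8$. These types contribute at most $8d_0^2/p^2$.

Altogether $A\le28\lambda_k+16d_0^2/p$. Now use Lemma 1, the bound $d_k\le1$, and joint convexity to average over the other signs:

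$$\sum\frac{M_k^2}{\bar p}\le\frac{42\,p\,d_k^2\min(1,\lambda_k)+24\,d_0^2}{t(1-t)}.\tag{18}$$

Since $\min(1,\lambda_k)\le2\lambda_k/(1+\lambda_k)$, equations (13), (17) and (18) bound the information in a block by

$$\frac{84K}{p\,t(1-t)}\cdot\frac{b\,c^2}L.$$

A leftover experiment contributes at most $2d_0^2/(p\,t(1-t))$, which satisfies the same bound with $b$ replaced by one. Blocks and leftover experiments are independent, so their information adds. The Fisher information of $\bar P_t$ therefore satisfies

$$\mathcal J_t\le\frac{84c^2}{p^2\,t(1-t)}.$$

*Step 4: conclusion.* By Cauchy–Schwarz, $\sum|\partial_t\bar P_t|\le\sqrt{\mathcal J_t}$. Hence

$$\operatorname{TV}(\bar P_0,\bar P_1)\le\frac12\int_0^1\sqrt{\mathcal J_t}\,dt\le\frac{\pi\sqrt{84}}2\cdot\frac cp\le\frac\alpha2.\tag{19}$$

Honesty gives $\bar P_1(G'_{xy}\in\tilde C)\ge1-\alpha$, so $\bar P_0(G'_{xy}\in\tilde C)\ge1-3\alpha/2$.

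Apply this to two links in $\mathcal B(c)$ that attain the endpoints of $I_{xy}(c)$. The law $\bar P_0$ is the same for both, so

$$\bar P_0\big(\tilde C\supseteq I_{xy}(c)\big)\ge1-3\alpha.$$

Some realization of the signs does at least as well as this average. It supplies $F'$.

*Poisson counts.* Replace the $X$-sample of each experiment by $T$ independent slots, where $T>\max(n,m)$. Each slot holds a draw from $f_i(t)$ with probability $n/T$ and is otherwise empty. Treat the $Y$-sample likewise, with probability $m/T$. The probability of an empty slot depends on neither $t$ nor the signs. All the sums over cells in Step 3 are therefore unchanged, and (19) holds for every $T$. As $T\to\infty$, the type counts converge in total variation to the Poisson model. So (19) and the conclusion hold there too. $\square$

The worst case over designs cannot be dropped. A method may replace the pilot tables with a fixed guess of $F$, and it remains honest by the proof of Theorem 1(a). When the guess is right, (9) controls all of $FDW$. That method then attains (1) with $\mu^\top\mu+\Sigma$ in place of $\Gamma$, which can be much larger.

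## D Lengths and sample sizes

Let $\omega(r)$ be the length of $I_{xy}(r)$, and recall that $R=100q^2/\alpha$. By (12), replacing $\Sigma$ with $\kappa\Sigma$ for $\kappa\le1$ multiplies $\mathcal I$ by a factor between $\kappa^2$ and $1$.

This makes the comparison in Section 2.2 precise. Under the conditions of Theorem 2, give Algorithm 1 at least $\big(8R/(p^3c)\big)^2L$ experiments, from any design with mean $\mu$ and covariance $\kappa\Sigma$, $\kappa\in[p^3/8,1]$. With probability at least $1-\alpha$, its interval lies inside the interval $I_{xy}(c)$ computed for $L$ experiments.

**Corollary 1.** *Suppose $m\le n$, $p>0$ and $n^2L\ge1$. Let $\Delta=\omega(1)-\omega(0)$. There are constants $c_1,C_1>0$, depending only on $p,J,\alpha$, with the following properties for every link $G$.*

1. *At every design in $\mathcal N(F)$, the length of $C_{xy}$ is at most $\omega(0)+C_1\Delta$ with probability at least $1-\alpha$.*
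2. *For every honest interval, there is a design in $\mathcal N(F)$ at which its length is at least $\omega(0)+c_1\Delta$ with probability at least $1-3\alpha$.*

*Proof.* Let $D_y$ denote column $y$ of $D$. With the convention $0/0=0$, define

$$\mathcal I^\flat(G')=Lm\sum_y\frac{D_y^\top\Gamma D_y}{s_y+s'_y}.$$

This is convex in $G'$ and vanishes on $\mathcal B(0)$. By (3) and $m\le n$, we have $\mathcal I\le\mathcal I^\flat\le2\mathcal I$.

Let $0<r\le r'$ and $\theta=r^2/(2r'^2)$. Convexity gives $(1-\theta)\mathcal B(0)+\theta\mathcal B(r')\subseteq\mathcal B(r)$. Hence

$$\omega(r)-\omega(0)\ge\frac{r^2}{2r'^2}\big(\omega(r')-\omega(0)\big).$$

Theorem 1 bounds the length of $C_{xy}$ by $\omega(8R/p^3)$ throughout $\mathcal N(F)$. Theorem 2 gives the lower bound $\omega(c)$. Apply the last display with $(r,r')=(1,8R/p^3)$ and with $(r,r')=(c,1)$, and use $K\le1/p$. $\square$

For the next two results, put $\nu=\min(n,m)$. Since $s_y,s'_y\le K$, equation (3) gives $V\preceq(4K/\nu)I$. Since also $\Omega\succeq nI$,

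$$\mathcal I(G')\ge\frac{L\nu}{4K}\sum_yD_y^\top\big[\mu^\top\mu+\Sigma(\Sigma+I/n)^{-1}\Sigma\big]D_y.\tag{20}$$

**Corollary 2.** *Assume fixed counts and let $\delta\in(0,\alpha]$. Each point of $I_{xy}(0)$ lies in $C_{xy}$ with probability at least $1-\alpha$. With probability at least $1-\delta$, every point of $C_{xy}$ is within $C_2/\sqrt{L\nu}$ of $I_{xy}(0)$. The constant $C_2$ depends only on $\mu,\Sigma,J,\delta$.*

*Proof.* All links in $\mathcal B(0)$ give the same law to the data. The first claim therefore follows from Theorem 1(a).

For the second, note that $\Sigma\preceq I$ and $n\ge1$, so $\Sigma(\Sigma+I/n)^{-1}\Sigma\succeq\Sigma^2/2$. By (20), every $G'\in\mathcal B(r)$ satisfies

$$\|\mu D\|^2+\|\Sigma D\|^2\le\frac{8Kr^2}{L\nu}.$$

Hoffman's theorem [16] states that the distance from a point to a nonempty polyhedron is at most a constant times the norm of its constraint violations. The constant depends only on the coefficient matrix. Apply it to $\mathcal B(0)$, the polytope of links satisfying $\mu D=0$ and $\Sigma D=0$, and then use Theorem 1(b). $\square$

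**Corollary 3.** *Suppose $m\le n$ and $\lambda>0$, and define $\rho$ by (2). With probability at least $1-\alpha$, every $C_{xy}$ has length at most $7\sqrt K\,R\rho$.*

*Suppose also that $n^2L\ge1$ and that all entries of $G$ are at least $g_0>0$. Then there is an entry for which every honest interval has length at least $c_2\min(1,\rho)$, with probability at least $1-3\alpha$, at some design in $\mathcal N(F)$. The constant $c_2>0$ depends only on $p,g_0,\alpha$.*

*Proof.* Let $\lambda_*=\lambda^2/(\lambda+1/n)\le1$. Then

$$\rho^2/2\le\frac1{Lm\lambda_*}\le\rho^2.$$

The bracket in (20) dominates $\mu^\top\mu+\lambda_*\Pi$. Let $e_x$ be the $x$th coordinate row vector. Any column $z$ satisfies $z_x=\mu z+(e_x-\mu)\Pi z$, and so

$$z_x^2\le3\big((\mu z)^2+\|\Pi z\|^2\big).$$

Thus $D_{xy}^2\le12KR^2\rho^2$ on $\mathcal B(R)$. Theorem 1 gives the upper bound.

For the lower bound, note that $\lambda>0$ implies $p>0$. Let $u\perp\mathbf 1$ be a unit eigenvector of $\Sigma$ for $\lambda$, and put $z=u-(\mu u)\mathbf 1$. Then $\mu z=0$, $\|z\|\ge1$ and $\max_x|z_x|\le2$. Since $\Omega\preceq2nI$, we have $z^\top\Gamma z\le2\lambda_*$.

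Define the link

$$G'=G+\epsilon z(e_1-e_2),\qquad\epsilon=\min\big(g_0/2,\ c\rho\sqrt{g_0/8}\big).$$

Since $V\succeq g_0I/m$, we have $\mathcal I(G')\le4\epsilon^2Lm\lambda_*/g_0\le c^2$. Some entry of $G'$ differs from that of $G$ by at least $\epsilon/\sqrt K\ge\epsilon\sqrt p$. Apply Theorem 2 to that entry. $\square$

With Poisson counts and $n=m=N/L$, we have

$$\rho=\frac1{\sqrt{N\lambda}}+\frac{\sqrt L}{N\lambda}.$$

Corollary 3 then gives the threshold of Section 2.3 whenever $N\ge\sqrt L$. For smaller $N$, the lower bound at $N=\sqrt L$ still applies, because the smaller experiment can be simulated by deleting cells at random.

## E Identifiability with one X-cell

The requirement $n\ge2$ for fixed counts is not an artifact of sample splitting.

**Proposition 1.** *Let $G$ be strictly positive with linearly dependent rows. There are a distribution $\pi$ on probability vectors with nonsingular second-moment matrix, an entry of $G$, and $\epsilon>0$ with the following property. Suppose the rows of $F$ are drawn independently from $\pi$ and each experiment has exactly one $X$-cell. Then, for every $L$ and $m$, every honest interval for that entry has length at least $\epsilon$ with probability at least $1-2\alpha$.*

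*Proof.* Choose $v\ne0$ with $vG=0$. Then $v\mathbf 1=vG\mathbf 1=0$, so the uniform distribution lies in $v^\perp$. We can therefore choose a distribution $\pi_0$ on finitely many strictly positive probability vectors that lie in $v^\perp$ and span it.

Let $\pi$ be the law of $f\pm\tau v$, where $f\sim\pi_0$, the sign is uniform and independent, and $\tau>0$ is small. Its second-moment matrix $\mathbb E f^\top f+\tau^2v^\top v$ is nonsingular.

For small $\gamma>0$, the matrix $G'=G+\gamma v^\top(e_1-e_2)$ is a link, and

$$(f\pm\tau v)G=fG=fG'.$$

The $Y$-cells thus do not depend on the sign. After averaging over the sign, the single $X$-cell has law $f$ and is independent of the $Y$-cells given $f$. So the data have the same law under $(\pi,G)$ as under $(\pi_0,G')$.

An honest interval therefore contains both $G_{x1}$ and $G'_{x1}$ with probability at least $1-2\alpha$. Choose $x$ with $v_x\ne0$ and take $\epsilon=\gamma|v_x|$. $\square$

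For this same $\pi$, the eigenvalue $\lambda$ converges almost surely to a positive limit as $L\to\infty$. With $n=2$ and $m=1$, Corollary 3 therefore gives intervals of length $O(L^{-1/2})$ with probability at least $1-\alpha-o(1)$.

## F Numerical issues

When $m\le n$, the constraint defining $\hat{\mathcal C}$ is

$$\sum_y\frac{\|P(\hat H_y-\hat FG'_y)\|^2}{s'_y}\le\frac{4Jq}{\alpha m},$$

where subscripts denote columns. Each term is a squared affine function divided by a linear one. Each endpoint of $C_{xy}$ is therefore the value of a second-order cone program. After projecting the tables onto an orthonormal basis for the range of $P$, the size of this program does not depend on $L$.

When $m>n$, the constraint need not be convex. Taking $U(G')=(1/n+1/m)S'$ restores convexity and preserves coverage, by (3). It may give longer intervals.
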